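# An Elementary Proof of the Local Linear Confidence Corridor Theorem for Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

Zheng, Yang, and Härdle (2014) showed that a local linear simultaneous confidence corridor (SCC) for the mean of sparse functional data has asymptotically exact coverage. Their argument combines strong approximation, Kac–Rice formulas, and the double sum method for a sequence of nonstationary Gaussian processes. We give a short, self-contained proof that uses Taylor's formula, moment inequalities, and the normal tail bound. It covers the whole design interval, endpoints included, under the original undersmoothing conditions. Third moments replace the original distributional assumptions, including normality of the principal component scores. We take the kernel to vanish at the ends of its support and the response variance to have a bounded derivative. Both conditions are tacit in the original statement, and we show that neither can be omitted.

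KEY WORDS: Extreme value; Lindeberg replacement; Local linear estimator; Longitudinal data; Smooth maximum.

## 1. INTRODUCTION

In many longitudinal studies, each subject contributes only a few noisy readings of a random curve, taken at random times; see Yao, Müller, and Wang (2005). The mean curve is estimated by pooling the subjects and smoothing. Its uncertainty can be described point by point, with a shoal of confidence intervals (SCI). Questions about its overall shape call instead for a simultaneous confidence corridor (SCC), which covers the whole curve with a prescribed probability.

The asymptotic theory of kernel SCCs goes back to Bickel and Rosenblatt (1973), who coupled the estimation error with a stationary Gaussian process. For sparse functional data, Ma, Yang, and Carroll (2012) obtained a piecewise constant SCC, and Zheng, Yang, and Härdle (2014, hereafter ZYH) a smooth one based on local linear estimation. More recently, Cai and Hu (2024) derived Gaussian approximations for spline and series estimators under sparse to dense sampling, without normal scores. Lou and Wu (2026) obtained the limit law of the maximal deviation of local linear estimators across sampling schemes, together with a multiplier bootstrap. We know the results of the last article from its abstract and have not seen its proofs.

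The obstacle in this setting is the dependence among readings on one subject. ZYH assume Gaussian curves and make the measurement errors Gaussian by strong approximation. This leaves a nonstationary process whose covariance depends on the design. Its maximum is analyzed with Kac–Rice formulas and the double sum method, which require uniform control of derivatives of that covariance. The proof has fourteen lemmas, several of them quoted or proved in a supplement.

We prove the same theorem by a more direct route. Whole subjects are replaced, one at a time, by independent copies of a single *stationary* Gaussian process. The replacement needs only a third moment bound and an entrywise comparison of two covariance matrices, so it removes non-normality, within-subject dependence, and nonstationarity together. The maximum of the stationary process is then found by counting exits from an interval along a grid. All remainders, including the boundary effects, are handled by one second moment estimate. There are five lemmas, each proved in full, and no coupling or extreme value theorem is quoted.

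The ingredients have well-known origins. The replacement method is due to Lindeberg (1922). Its use with a log-sum-exp approximation of the maximum appears in Chatterjee (2005). Chernozhukov, Chetverikov, and Kato (2013, 2014) developed this smoothing for sums of random vectors and for kernel-type processes, and Lemma A.1 is a crude version of their bounds. The limit in Lemma A.2 is classical, as are polygonal approximation and the cosine representation in its proof; see Leadbetter, Lindgren, and Rootzén (1983). The counting of rare events with finite-range dependence follows Watson (1954) and Newell (1964). Our contribution is a complete proof from these elementary pieces, in which a single normal tail bound takes the place of the second-order Kac–Rice calculation.

Section 2 sets out the model and the estimator, and Section 3 states the results. Section 4 comments on the scope of the argument. All proofs are in the Appendix.

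## 2. MODEL AND METHODOLOGY

Subject $i$, $1\le i\le n$, is observed at times $X_{ij}\in[0,1]$, $1\le j\le N_i$, with responses

$$Y_{ij}=m(X_{ij})+e_{ij},\qquad e_{ij}=\sum_{k=1}^\infty \xi_{ik}\phi_k(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}. \tag{2.1}$$

The $\phi_k$ are the rescaled Karhunen–Loève eigenfunctions of the random curves. The score sequences $(\xi_{ik})_{k\ge1}$ are iid over $i$, with uncorrelated entries of mean 0 and variance 1. The errors $\varepsilon_{ij}$ are iid with mean 0 and variance 1. With $f$ the density of $X_{ij}$, put

$$G(x,x')=\sum_k\phi_k(x)\phi_k(x'),\quad \sigma_Y^2(x)=G(x,x)+\sigma^2(x),\quad w=f\sigma_Y^2,\quad \nu=\mathrm EN_1 .$$

For a kernel $K$ and a bandwidth $h=h_n$, the local linear estimator $\widehat m(x)$ is the intercept $b_0$ of the pair minimizing

$$\sum_{i,j}\{Y_{ij}-b_0-b_1(X_{ij}-x)\}^2K\{(X_{ij}-x)/h\}. \tag{2.2}$$

It is set to 0 if the minimizer is not unique.

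## 3. MAIN RESULTS

We work under the following assumptions.

- (A1) $m\in C^2[0,1]$.
- (A2) The $X_{ij}$ are iid with density $f$. The functions $f,\sigma,\phi_k$ belong to $C^1[0,1]$, both $f$ and $\sigma$ are strictly positive, and $\sum_k\|\phi_k\|_\infty<\infty$.
- (A3) The $N_i$ are iid positive integers with $\mathrm EN_1^3<\infty$, and $\sup_k\mathrm E|\xi_{1k}|^3<\infty$. The four arrays $(N_i)$, $(X_{ij})$, $(\xi_{ik})$, $(\varepsilon_{ij})$ are mutually independent.
- (A4) $\mathrm E|\varepsilon_{11}|^3<\infty$.
- (A5) $h<1/2$, $nh^4\to\infty$, and $nh^5\log n\to0$.
- (A6) $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and belongs to $C^2[-1,1]$.

Each is implied by the assumption with the same number in ZYH, who require iid normal scores, $\mathrm EN_1^r\le r!c_N^r$ for all $r\ge 2$, an error moment of order above five, and $K\in C^3[-1,1]$. We also spell out two regularity conditions that ZYH do not list but that their formulas presuppose, as explained at the end of this section.

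- (R1) $K(\pm1)=0$.
- (R2) $\sigma_Y^2$ has a bounded derivative on $[0,1]$.

For $x\in[0,1]$, let $J_x=\{v\in[-1,1]:0\le x+hv\le1\}$, and define the equivalent kernel by

$$\mathbf M_x=\int_{J_x}\begin{pmatrix}1&v\\ v&v^2\end{pmatrix}K(v)\,dv,\qquad K_x^*(v)=(1,0)\,\mathbf M_x^{-1}(1,v)^{\mathsf T}K(v).$$

Its norm $\|K_x^*\|_2$ is taken over $J_x$. For $x\in[h,1-h]$ one has $K_x^*=K$. The variance functions of ZYH are

$$\sigma_{n,\mathrm{IID}}^2(x)=\frac{\|K_x^*\|_2^2\,\sigma_Y^2(x)}{nh\nu f(x)},$$

$$\sigma_n^2(x)=\sigma_{n,\mathrm{IID}}^2(x)\left[1+h\,\frac{\mathrm E(N_1^2-N_1)\,G(x,x)f(x)}{\nu\,\sigma_Y^2(x)\|K_x^*\|_2^2}+h\,\frac{w'(x)\int_{J_x}vK_x^*(v)^2dv}{w(x)\|K_x^*\|_2^2}\right]. \tag{3.1}$$

With $a_h=\sqrt{-2\log h}$ and $\gamma=C(K)=\int_{-1}^1K'^2\big/\int_{-1}^1K^2$, the critical values are $z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$ and

$$Q_h(\alpha)=a_h+a_h^{-1}\left[\log\{\sqrt\gamma/(2\pi)\}-\log\{-\log\sqrt{1-\alpha}\}\right]. \tag{3.2}$$

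**Theorem 3.1.** Assume (A1)–(A6), (R1), and (R2), and fix $\alpha\in(0,1)$. Then

$$\lim_{n\to\infty}\mathrm P\Big\{\sup_{x\in[0,1]}|\widehat m(x)-m(x)|/\sigma_n(x)\le Q_h(\alpha)\Big\}=1-\alpha,$$

and, for every $x\in[0,1]$,

$$\lim_{n\to\infty}\mathrm P\big\{|\widehat m(x)-m(x)|/\sigma_n(x)\le z_{1-\alpha/2}\big\}=1-\alpha .$$

Both limits also hold with $\sigma_{n,\mathrm{IID}}$ in place of $\sigma_n$.

Thus $\widehat m\pm\sigma_nQ_h(\alpha)$ is an SCC, and $\widehat m\pm\sigma_nz_{1-\alpha/2}$ an SCI, of asymptotic level $1-\alpha$.

Conditions (R1) and (R2) are needed for the original statement too. Without (R1) the uniform kernel is admissible, and then $\gamma=0$ and (3.2) is undefined. As for (R2), formula (3.1) contains $w'$, and Proposition 3.1 of ZYH treats that term as $O(h)$. Mere existence of the derivative is not enough.

**Proposition 3.1.** There is a model satisfying (R1) and (A1)–(A6), in the stronger form of ZYH, for which $\sigma_Y^2$ is everywhere differentiable but the coverage probability of the SCC tends to 0 along a subsequence.

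## 4. DISCUSSION

Two features of the problem keep the proof short. First, sparsity makes pairs of distinct readings on one subject contribute only $O(h)$ to the standardized covariance. This is the only calculation in which their correlation appears. Second, $nh^4\to\infty$ makes the stochastic errors of linearization and replacement as small as a power of $h$, whereas the limit theorem needs only logarithmic accuracy. Crude moment bounds are therefore sufficient. The argument as given does not address dense sampling, bandwidths outside (A5), or bootstrap calibration.

## APPENDIX A

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Write $T=1/h$ and $a=a_h=\sqrt{2\log T}$. By (A5), $h\to0$, and $a^2\le\log n$ for large $n$.

### A.1 Preliminaries

If $L_1,\dots,L_d$ are centered normal variables with variances at most $s^2$, then

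$$\mathrm P(L_1>u)\le e^{-u^2/(2s^2)}\quad(u>0),\qquad \mathrm E\max_j|L_j|^3\le Cs^3\log^{3/2}(3d). \tag{A.1}$$

The second bound follows from the first by a union bound and integration. For $v\in\mathbb R^d$, write $v^{\max}=\max_jv_j$ and $\|v\|=\max_j|v_j|$.

**Lemma A.1.** Let $V=V_1+\dots+V_n$ be a sum of iid centered vectors in $\mathbb R^d$ with finite third moments. Let $Z$ be a centered Gaussian vector with unit variances, and suppose that the entries of $\operatorname{cov}V-\operatorname{cov}Z$ are at most $\Delta$ in absolute value. For $y\in\mathbb R$ and $0<\eta\le1$,

$$\mathrm P(Z^{\max}\le y-2\eta)-\Gamma\le\mathrm P(V^{\max}\le y)\le\mathrm P(Z^{\max}\le y+2\eta)+\Gamma,$$

where, with $\beta=\eta^{-1}\log(3d)$ and an absolute constant $C$,

$$\Gamma=C\beta^3\{\Delta+n\,\mathrm E\|V_1\|^3+n^{-1/2}\log^{3/2}(3d)\}.$$

*Proof.* The function $F(v)=\beta^{-1}\log\sum_je^{\beta v_j}$ lies between $v^{\max}$ and $v^{\max}+\eta$. Its partial derivatives $F_j$ are positive, sum to 1, and satisfy $\partial_kF_j=\beta F_j(1_{\{j=k\}}-F_k)$. Hence the absolute values of its second and third partial derivatives sum to at most $2\beta$ and $6\beta^2$, respectively.

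Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, and put $H(v)=\chi[\{F(v)-y\}/\eta]$. Then

$$1\{v^{\max}\le y\}\le H(v)\le1\{v^{\max}\le y+2\eta\}.$$

Since $\beta\ge\eta^{-1}\ge1$, the absolute values of the second and third partial derivatives of $H$ sum to at most $C\beta^3$.

Let $Z_1,\dots,Z_n$ be iid copies of $Z/\sqrt n$, independent of the $V_i$. Replace $V_i$ by $Z_i$ for $i=1,\dots,n$ in turn, each time expanding $H$ to second order about the sum of the other $n-1$ terms. That sum is independent of $(V_i,Z_i)$, so the linear terms have mean zero, and $\mathrm EH$ changes by at most

$$C\beta^3\{\Delta/n+\mathrm E\|V_1\|^3+n^{-3/2}\mathrm E\|Z\|^3\}.$$

Summing and using (A.1) gives $|\mathrm EH(V)-\mathrm EH(Z)|\le\Gamma$. This proves the upper bound, and the same estimate at $y-2\eta$ proves the lower bound. □

From now on, let $g=K/\|K\|_2$, let $W$ be a two-sided Brownian motion, and put

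$$Z(t)=\int g(v-t)\,dW(v),\qquad r(t)=\mathrm EZ(0)Z(t)=\int g(v)g(v-t)\,dv .$$

The process $Z$ is stationary Gaussian with unit variance. The function $r$ is continuous and nonnegative, and it vanishes for $|t|\ge2$. Also $r(t)<1$ for $t\ne0$, since $g$ differs from its translates.

We use two grids on $[1,T-1]$. The coarse grid divides the interval into $q=\lceil(T-2)a^{3/2}\rceil$ cells of equal length $\delta\sim a^{-3/2}$. The fine grid $\mathcal T$ divides each cell into $\lceil h^{-2}\rceil$ equal parts. For large $n$, it has mesh at most $h^2$ and at most $h^{-4}$ points.

**Lemma A.2.** Assume (A6), (R1), and $h\to0$. For every deterministic sequence $u=Q_h(\alpha)+o(1/a)$,

$$\mathrm P\Big\{\max_{t\in\mathcal T}|Z(t)|\le u\Big\}\to1-\alpha .$$

*Proof.* By (3.2), $u\sim a$ and

$$T\sqrt\gamma\,\pi^{-1}e^{-u^2/2}\to\tau=-\log(1-\alpha). \tag{A.2}$$

For $t>0$ let $D(t)=\{Z(t)-Z(0)\}/t$, and let $D(0)=-\int g'\,dW$, which has variance $\gamma>0$. The function $g'$ is bounded, and Lipschitz apart from possible jumps at $\pm1$, so $\|g'(\cdot-s)-g'\|_2^2\le Cs$ for $0\le s\le1$. By (R1), $g(v-t)-g(v)=-\int_0^tg'(v-s)\,ds$. Therefore

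$$\mathrm E\{D(t)-D(0)\}^2\le Ct\quad(0<t\le1),\qquad 1-r(t)=\tfrac12t^2\,\mathrm ED(t)^2\sim\tfrac12\gamma t^2\quad(t\downarrow0). \tag{A.3}$$

*Step 1: the coarse grid suffices.* For $0<s\le\delta$, the difference between $Z(s)$ and the linear interpolant of $Z(0)$ and $Z(\delta)$ is $s\{D(s)-D(\delta)\}$, which has variance $O(\delta^3)$. By stationarity and (A.1), the maxima of $|Z|$ over the two grids differ by $O_p(\delta^{3/2}a)=o_p(1/a)$. Since $u$ may be perturbed by any $o(1/a)$ sequence, it is enough to treat the coarse grid.

Shift that grid to start at 0, and put

$$Z_k=Z(k\delta),\qquad A_k=\{|Z_k|>u\ge|Z_{k+1}|\},\qquad p=\mathrm P(A_k).$$

Outside the event $\{|Z_q|>u\}$, whose probability tends to 0, we have $\max_{0\le k\le q}|Z_k|\le u$ exactly when none of $A_0,\dots,A_{q-1}$ occurs.

*Step 2: one exit.* Let $\omega=\arccos r(\delta)$, so that $\omega\sim\sqrt\gamma\,\delta$ by (A.3). In polar coordinates, $(Z_0,Z_1)=(\rho\cos\Theta,\rho\cos(\Theta-\omega))$, where $\Theta$ is uniform and independent of $\rho$, and $\mathrm P(\rho>u)=e^{-u^2/2}$.

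For $\rho>u$, the angles $\theta$ with $\rho|\cos\theta|>u$ form, modulo $\pi$, an arc of length $\ell=2\arctan(\sqrt{\rho^2-u^2}/u)$. The event $A_0$ says that $\Theta$ lies in this arc and $\Theta-\omega$ does not. Thus

$$\mathrm P(A_0\mid\rho)=\pi^{-1}\min(\omega,\ell,\pi-\ell)\,1\{\rho>u\}.$$

Given $\rho>u$, the variable $\rho^2-u^2$ is exponential with mean 2, whatever $u$ is. For each fixed positive value of it, $\ell\to0$ and $\ell/\omega\to\infty$, because $u\omega\to0$. Bounded convergence and (A.2) give

$$p\sim\pi^{-1}\sqrt\gamma\,\delta\,e^{-u^2/2},\qquad qp\to\tau. \tag{A.4}$$

*Step 3: two exits.* We claim that, for large $n$,

$$\mathrm P(A_0\cap A_k)\le4\exp\{-(1+c\delta)u^2/2\}\qquad\text{for all }k\ge1. \tag{A.5}$$

The intersection is empty for $k=1$, so let $t=k\delta\ge2\delta$. By symmetry, the probability is at most $2\mathrm P(E_-)+2\mathrm P(E_+)$, where

$$E_-=\{Z_0>u,\ Z_k<-u\},\qquad E_+=\{Z_0>u\ge Z_1,\ Z_k>u\}.$$

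By (A.1), it suffices to find for each event a centered normal variable $L$ that exceeds $u$ on the event and has variance at most $1-c\delta$. Using (A.3), fix $t_0\in(0,1]$ such that $0.4\gamma s^2\le1-r(s)\le0.6\gamma s^2$ for $0\le s\le t_0$.

For $E_-$, take $L=(Z_0-Z_k)/2$, whose variance is at most $1/2$. For $E_+$ with $t\ge t_0$, take $L=(Z_0+Z_k)/2$, whose variance $\{1+r(t)\}/2$ is bounded away from 1.

For $E_+$ with $t<t_0$, let $B=D(t)-D(\delta)$. On $E_+$ we have $tB=Z_k+(k-1)Z_0-kZ_1>0$. Moreover, $\operatorname{var}B\le Ct$ by (A.3), and

$$\operatorname{cov}(Z_0,B)=-\frac{1-r(t)}t+\frac{1-r(\delta)}\delta\le-0.4\gamma t+0.6\gamma\delta\le-0.1\gamma t .$$

Take $L=Z_0+\kappa B$ with a small fixed $\kappa>0$. Its variance is at most $1-0.2\gamma\kappa t+C\kappa^2t\le1-c\delta$. This proves (A.5).

*Step 4: no exit.* Let $b=\lceil2/\delta\rceil$. Then $bp\to0$ by (A.4). Since $\delta u^2\sim a^{1/2}$, (A.4) and (A.5) also give

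$$p^{-1}\sum_{j=1}^b\mathrm P(A_0\cap A_j)\le Ca^3e^{-c\sqrt a}\to0 .$$

Let $P_k$ be the probability that none of $A_0,\dots,A_{k-1}$ occurs, with $P_k=1$ for $k\le0$. The event $A_k$ is independent of $(A_j)_{j<k-b}$. Hence, for $k\ge0$,

$$pP_{k-b}-\sum_{j=1}^b\mathrm P(A_0\cap A_j)\le P_k-P_{k+1}\le pP_{k-b},\qquad 0\le P_{k-b}-P_k\le bp .$$

It follows that $P_{k+1}=(1-p)P_k+o(p)$ uniformly in $k$. Iterating, $P_q=(1-p)^q+o(qp)\to e^{-\tau}=1-\alpha$. □

### A.2 Proof of Theorem 3.1

The assumptions of the theorem are in force in this subsection. The argument has three parts.

(I) A second moment bound reduces the standardized error to a sum $U$ of independent subject contributions (Lemmas A.3 and A.4).

(II) Away from the endpoints, the covariance of $U$ is within $O(h)$ of that of $Z$ (Lemma A.5).

(III) Lemma A.1 transfers the limit in Lemma A.2 from $Z$ to $U$.

Write $x=ht$ with $t\in[0,T]$, let $K_l(v)=v^lK(v)$ for $l=0,1,2$, and define

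$$S_l(t)=\frac1{nh\nu}\sum_{i,j}K_l(X_{ij}/h-t),\qquad R_l(t)=\frac1{\sqrt{nh\nu}}\sum_{i,j}K_l(X_{ij}/h-t)\,e_{ij},$$

$$U(t)=\frac{(1,0)\,\mathbf M_x^{-1}(R_0(t),R_1(t))^{\mathsf T}}{\|K_x^*\|_2\sqrt{w(x)}}=\sum_{i=1}^nU_i(t),\qquad U_i(t)=\frac{\sum_jK_x^*(X_{ij}/h-t)\,e_{ij}}{\|K_x^*\|_2\sqrt{nh\nu\,w(x)}} .$$

Since $h<1/2$, the interval $J_x$ contains $[0,1]$ or $[-1,0]$. The eigenvalues of $\mathbf M_x$ therefore lie in $[c,C]$, and $|K_x^*|\le C$. Also $\|K_x^*\|_2^2\ge1/2$, because $\int_{J_x}K_x^*=1$. The function $w$ is Lipschitz and bounded away from zero. Consequently, uniformly in $x$,

$$|U|\le C(|R_0|+|R_1|),\qquad \sigma_n/\sigma_{n,\mathrm{IID}}=1+O(h). \tag{A.6}$$

By Minkowski's inequality and (A2)–(A4), $\mathrm E(|e_{11}|^3\mid X_{11})\le C$. As $|U_1(t)|\le C(nh)^{-1/2}\sum_j|e_{1j}|$, it follows that

$$n\,\mathrm E\sup_t|U_1(t)|^3\le Cn(nh)^{-3/2}\,\mathrm EN_1^3=o(h^{1/2}). \tag{A.7}$$

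**Lemma A.3.** Let $R$ be any of the processes $R_l$ or $\sqrt{nh\nu}\,(S_l-\mathrm ES_l)$. Then $\mathrm E\sup_IR^2\le C$ for every unit interval $I\subset[0,T]$, and

$$\sup_{[0,T]}|R|=O_p(h^{-1/2}),\qquad\sup_{|s-t|\le h^2}|R(s)-R(t)|=O_p(h^{1/2}).$$

*Proof.* By (R1), $K_l$ is Lipschitz on $\mathbb R$, so $R$ is absolutely continuous. Both $R(t)$ and $R'(t)$ have the form $(nh\nu)^{-1/2}\sum_i(H_i-\mathrm EH_i)$, with iid terms $H_i=\sum_jL(X_{ij}/h-t)\zeta_{ij}$. Here $L$ is $K_l$ or $-K_l'$, and $\zeta_{ij}$ is $e_{ij}$ or 1. Since $L$ is bounded and vanishes outside $[-1,1]$, the Cauchy–Schwarz inequality gives $\mathrm EH_1^2\le Ch\,\mathrm EN_1^2$. Thus $\mathrm ER(t)^2+\mathrm ER'(t)^2\le C$.

The claims follow by taking expectations in

$$\sup_IR^2\le2\int_I(R^2+R'^2),\qquad\sup_{|s-t|\le h^2}|R(s)-R(t)|^2\le h^2\int_0^TR'^2,$$

and covering $[0,T]$ by $\lceil T\rceil$ unit intervals. □

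**Lemma A.4.** As $n\to\infty$,

$$\sup_{x\in[0,1]}\big|\{\widehat m(x)-m(x)\}/\sigma_n(x)-U(x/h)\big|=o_p(1/a),$$

and the same holds with $\sigma_{n,\mathrm{IID}}$ in place of $\sigma_n$.

*Proof.* All bounds below are uniform in $x$. Let $\mathbf S=(S_{k+l})_{k,l=0,1}$. Since $f$ is Lipschitz, $\mathrm E\mathbf S=f(x)\mathbf M_x+O(h)$. By Lemma A.3 and (A5), $\mathbf S-\mathrm E\mathbf S=O_p\{(nh^2)^{-1/2}\}=o_p(h)$. So, with probability tending to one, $\mathbf S$ is invertible for all $x$, and

$$\mathbf S^{-1}=f(x)^{-1}\mathbf M_x^{-1}+O_p(h).$$

The normal equations for (2.2) give

$$\sqrt{nh\nu}\,\{\widehat m(x)-m(x)\}=(1,0)\,\mathbf S^{-1}(R_0+B_0,\ R_1+B_1)^{\mathsf T},$$

where $B_l$ is defined like $R_l$, with $m(X_{ij})-m(x)-m'(x)(X_{ij}-x)$ in place of $e_{ij}$. By (A1), $|B_l|\le C\sqrt{nh^5}\,S_0=O_p(\sqrt{nh^5})$.

Divide by $\sqrt{nh\nu}\,\sigma_{n,\mathrm{IID}}(x)=\|K_x^*\|_2\sqrt{w(x)}/f(x)$. Since $\sup|R_l|=O_p(h^{-1/2})$, the result is $U(t)+O_p(h^{1/2}+\sqrt{nh^5})$. By (A.6), using $\sigma_n$ instead preserves this bound. The remainder is $o_p(1/a)$ by (A5). □

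**Lemma A.5.** Uniformly, $\mathrm EU(t)^2=1+O(h)$ for $t\in[0,T]$, and $\mathrm EU(s)U(t)=r(s-t)+O(h)$ for $s,t\in[1,T-1]$.

*Proof.* The $U_i$ are iid and centered, so $\mathrm EU(s)U(t)=n\,\mathrm EU_1(s)U_1(t)$. Expand the product over pairs $(j,j')$ of readings. The function $G$ is bounded, and two distinct design points fall in two given windows of length $2h$ with probability $O(h^2)$. The pairs with $j\ne j'$ thus contribute $h^{-1}\mathrm E(N_1^2-N_1)\,O(h^2)=O(h)$. The pairs with $j=j'$ contribute

$$\int_0^T\frac{K_{hs}^*(v-s)\,K_{ht}^*(v-t)}{\|K_{hs}^*\|_2\,\|K_{ht}^*\|_2}\cdot\frac{w(hv)}{\sqrt{w(hs)w(ht)}}\,dv .$$

Where the first factor is nonzero, $v$ is within 1 of both $s$ and $t$, so the second factor is $1+O(h)$. The first factor is bounded. It integrates to 1 if $s=t$, and to $r(s-t)$ if $s,t\in[1,T-1]$. □

*Proof of Theorem 3.1.* Apply Lemma A.1 with $\eta=a^{-2}$ to the vectors

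$$V_i=(U_i(t),-U_i(t))_{t\in\mathcal T}\qquad\text{and}\qquad(Z(t),-Z(t))_{t\in\mathcal T}.$$

Here $d\le2h^{-4}$, so $\beta=O(a^4)$. Lemma A.5 and (A.7) give $\Gamma=O(a^{12}h^{1/2})\to0$. Since $\eta=o(1/a)$, Lemma A.2 shows that, for every deterministic $u=Q_h(\alpha)+o(1/a)$,

$$\mathrm P\Big\{\max_{t\in\mathcal T}|U(t)|\le u\Big\}\to1-\alpha. \tag{A.8}$$

On $[1,T-1]$ we have $U(t)=R_0(t)/\{\|K\|_2\sqrt{w(ht)}\}$, and $w^{-1/2}$ is Lipschitz. By Lemma A.3, the supremum of $|U|$ over this interval differs from its maximum over $\mathcal T$ by $O_p(h^{1/2})$. By the same lemma and (A.6), the supremum $\Xi$ of $|U|$ over $[0,1]\cup[T-1,T]$ is $O_p(1)$. Lemma A.4 now yields

$$\sup_{x\in[0,1]}\frac{|\widehat m(x)-m(x)|}{\sigma_n(x)}=\max\Big\{\max_{t\in\mathcal T}|U(t)|,\ \Xi\Big\}+o_p(1/a).$$

Choose a deterministic $\epsilon_n=o(1/a)$ that bounds the absolute remainder with probability tending to one. Apply (A.8) at $u=Q_h(\alpha)\pm\epsilon_n$, noting that $\mathrm P(\Xi>u)\to0$ because $u\to\infty$. This proves the first assertion.

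For fixed $x\in[0,1]$, apply Lemma A.1 with $d=1$, $V_i=U_i(x/h)$, and the same $\eta$. By Lemma A.5 and (A.7), $U(x/h)$ converges in law to $N(0,1)$, and Lemma A.4 gives the second assertion. Both arguments apply equally to $\sigma_{n,\mathrm{IID}}$. □

### A.3 Proof of Proposition 3.1

This example is not used in the proof of Theorem 3.1. Take $m=0$, $f=\sigma=1$, $N_i=1$, iid standard normal scores and errors, the Epanechnikov kernel, and $h=n^{-2/9}$. For $k\ge1$, set

$$n_k=\lceil\exp(100^k)\rceil,\qquad I_k=(\tfrac12+2^{-k-2},\ \tfrac12+2^{-k-1}),\qquad\phi_k(x)=2^{-k}\chi_k(x)\sin(n_kx).$$

Here $\chi_k$ is smooth, takes values in $[0,1]$, is supported in $I_k$, and equals 1 on the middle half of $I_k$. The $\phi_k$ are smooth and orthogonal, and $\sum_k\|\phi_k\|_\infty\le1$. Since $\sum_k\phi_k^2(x)\le16(x-\frac12)^2$, the function $\sigma_Y^2$ is differentiable at $1/2$, and hence everywhere. It is constant near 0 and 1, so $\sigma_n=\sigma_{n,\mathrm{IID}}$ for large $n$. Therefore (A.6), (A.7), and Lemmas A.3 and A.4 remain valid.

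Let $n=n_k$ with $k\to\infty$, so that $a\asymp10^k$. In the middle quarter of $I_k$, choose $d\asymp2^{-k}/h$ zeros $x_1,\dots,x_d$ of $\sin(nx)$, more than $2h$ apart. The variables $U(x_j/h)$ are uncorrelated, with common variance

$$s^2=1+4^{-k}\int g^2(v)\sin^2(nhv)\,dv=1+4^{-k}\{1/2+o(1)\}.$$

Compare the $U(x_j/h)/s$ with independent standard normal variables by Lemma A.1, taking $\eta=1$. This gives

$$\mathrm P\Big\{\max_jU(x_j/h)\le s(a-3)\Big\}\le\Phi(a-1)^d+o(1)\to0,$$

because $d\{1-\Phi(a-1)\}\ge c\,2^{-k}e^a/a\to\infty$. Finally, $(s-1)a\asymp(10/4)^k$, so $s(a-3)-Q_h(\alpha)\to\infty$. By Lemma A.4, the coverage probability tends to 0 along $n_k$. □
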